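# Minimal Clipping Is Worth Three Moments: Near-Tight Rates for Private Convex Optimization from Validation Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

DPSUR (Fu et al., VLDB 2024) screens each noisy gradient update with a private validation test. Under its *minimal clipping* strategy, the test reports only a noisy sign of the loss difference on a fresh Poisson batch. We determine, up to logarithmic factors, how accurately such tests can guide convex empirical risk minimization over the unit ball.

Consider $n$ records in dimension $d$ whose Lipschitz constants have a bounded $k$-th moment, $k>1$. Let the order-2 Rényi costs of the tests add up to $\rho\le d/8$. For algorithms that access the data only through these tests, the optimal error is
$$\widetilde\Theta\big(r^{\,1-1/\min\{k,3\}}\big),\qquad r=\min\{1,\sqrt d/(n\sqrt\rho)\}.$$
For $k\le3$ this is the optimal rate among all algorithms with concentrated differential privacy. One algorithm attains it without gradients and without knowing $k$ or the scale of the loss. Further moments do not help. Even for bounded linear losses, no adaptive choice of candidates, batch sizes, noise levels and thresholds beats $r^{2/3}$, whereas gradient perturbation attains $\widetilde O(r)$. The same construction gives datasets on which the whole trajectory of DPSUR is asymptotically indistinguishable from that of DPSGD.

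## 1 Introduction

Differentially private stochastic gradient descent (DPSGD) [1] is the standard way to train a model on sensitive data. Its updates are noisy, and many of them increase the loss. Fu et al. [8] proposed DPSUR, which compares each candidate with the current model on a validation batch and keeps the candidate only if a private test favors it. They report faster training and leave the analysis of the convergence speed to future work.

A distinctive part of DPSUR is minimal clipping. The loss difference is clipped to an interval so short that only its sign survives. This has two opposing effects.

1. **No scale to tune.** The clipping bound cancels from the acceptance probability, and the sensitivity stays bounded however large the losses are.
2. **A different statistic.** The sign follows the median of the batch sum, while training concerns its mean. Larger batches narrow this gap but weaken privacy amplification.

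Fu et al. tune the acceptance threshold, the batch size and the noise multiplier. We ask what the best possible use of the test can achieve. A *validation-only algorithm* chooses the two models and all parameters of every test adaptively, and has no other access to the data. Each test uses a fresh batch and is charged its order-2 Rényi cost. We write $G_k$ for the $k$-th power mean of the per-record Lipschitz constants. Section 2 gives the formal definitions.

**Theorem 1.1.** *Let $n\ge12$, $0<\rho\le d/8$, $1<k\le\infty$ and $r=\min\{1,\sqrt d/(n\sqrt\rho)\}$. Consider convex losses with $G_k\le1$, minimized over the unit ball. The minimax expected excess empirical risk $\mathcal E$ of validation-only algorithms with budget $\rho$ satisfies*
$$\tfrac1{96}\,r^{1-1/\min\{k,3\}}\ \le\ \mathcal E\ \le\ C\ln^6(nd)\;r^{1-1/\min\{k,3\}},$$
*where $C$ is an absolute constant.*

The table compares this with the optimal rate under zero-concentrated differential privacy (zCDP), omitting logarithms.

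| Assumption | All $\rho$-zCDP algorithms | Validation-only algorithms |
|---|---|---|
| $1<k\le3$ | $r^{1-1/k}$ | $r^{1-1/k}$ |
| $3<k<\infty$ | $r^{1-1/k}$ | $r^{2/3}$ |
| bounded gradients | $r$ | $r^{2/3}$ |

This paper makes three contributions.

- **A limit on minimal clipping.** We construct bounded linear losses whose batch sign is nearly fair at all affordable batch sizes at once. They give the lower bound $r^{2/3}$ (Theorem 3.1).
- **A consequence for DPSUR itself.** On these datasets, selective update changes the law of the DPSGD trajectory by $O(\gamma^{3/2}n\sqrt{\rho_v})$ in total variation. Here $\gamma$ is the gradient norm and $\rho_v$ is the validation budget. The bound needs a validation sampling rate of at most $1/2$ and an acceptance probability bounded below (Theorem 3.5).
- **A matching algorithm.** Using only accept/reject bits, one $\rho$-zCDP algorithm has error $\widetilde O(G_kr^{1-1/k})$ for all $1<k\le3$ simultaneously. It needs no smoothness, no moment bound and no knowledge of $k$ (Theorems 4.1 and 5.1).

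Section 2 sets up the model. Section 3 proves the lower bounds and Section 4 gives the algorithm. Section 5 covers its privacy and the scope of the results. Section 6 reviews related work, and Section 7 concludes.

## 2 Preliminary Knowledge

### 2.1 Convex Empirical Risk Minimization

Let $W$ be the Euclidean unit ball in $\mathbb R^d$. Record $x_i$ induces a loss $f_i$ that is convex and $L_i$-Lipschitz on $2W$. Put
$$F=\frac1n\sum_{i=1}^nf_i,\qquad \operatorname{err}(w)=F(w)-\min_WF.$$
For $y\in\mathbb R^n$, let $\bar y$ be its average, let $|y|_k=(\frac1n\sum_i|y_i|^k)^{1/k}$, and let $|y|_\infty=\max_i|y_i|$. Define $G_k=|(L_i)_i|_k$. This is nondecreasing in $k$, and $F$ is $G_1$-Lipschitz.

Throughout, $n\ge12$, $0<\rho\le d/8$, and $r$ is as in Theorem 1.1. We write $\Phi$ for the standard normal distribution function and set $\operatorname{sgn}0=0$.

### 2.2 Concentrated Differential Privacy

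Two datasets of size $n$ are neighbors if they differ in one record. An algorithm is $\rho$-zCDP if its output laws on neighbors have Rényi divergence at most $\alpha\rho$ at every order $\alpha>1$.

**Lemma 2.1 (Bun and Steinke [6]).** *An $\epsilon$-DP algorithm is $(\epsilon^2/2)$-zCDP. The zCDP parameters add under adaptive composition. On datasets differing in $N$ records, the output laws of a $\rho$-zCDP algorithm have KL divergence at most $N^2\rho$.*

### 2.3 Validation Tests with Minimal Clipping

**Definition 2.2 (Validation test).** A test is specified by models $w,w'\in2W$, a rate $q\in(0,1]$ and a noise multiplier $\sigma>0$. It draws a fresh batch $\mathcal B$ containing each record independently with probability $q$, and returns
$$Y=\operatorname{sgn}\Big(\sum_{i\in\mathcal B}\big(f_i(w')-f_i(w)\big)\Big)+\mathcal N(0,4\sigma^2).$$
Its cost is
$$R(q,\sigma)=\ln\big(1+q^2(e^{1/\sigma^2}-1)\big)\ \ge\ q^2/\sigma^2. \tag{1}$$

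The inequality is concavity of the logarithm. The test is the sign rule of [8, Section 3.2], measured in units of the clipping bound $C_v$. DPSUR accepts $w'$ when $Y<\beta$, for a threshold parameter $\beta$. The cost is the validation charge of [8, Section 5.2] at order $2$, which is the smallest charge among the orders used there.

**Definition 2.3 (Validation-only algorithm).** Such an algorithm chooses tests adaptively, sees their values $Y$, halts almost surely, and outputs $\hat w\in W$. It has budget $\rho$ if its expected total cost is at most $\rho$ on every dataset.

### 2.4 Two Classical Inequalities

**Lemma 2.4 (Berry–Esseen; see [20] for the constant).** *Let $S=\sum_iX_i$ be a sum of independent variables with $\operatorname{Var}S=v^2>0$. For all $x$,*
$$\big|\Pr(S\le x)-\Phi((x-\mathbb ES)/v)\big|\le v^{-3}\sum_i\mathbb E|X_i-\mathbb EX_i|^3.$$

**Lemma 2.5 (Grünbaum [10]).** *Each side of a hyperplane through the centroid of a convex body holds at most a fraction $1-1/e$ of its volume.*

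## 3 The Limit of Minimal Clipping

### 3.1 Overview

**Theorem 3.1.** *For linear losses, the following hold.*

*(a) Every validation-only algorithm with budget $\rho$ has $\mathbb E\operatorname{err}(\hat w)\ge r^{2/3}/96$ on some dataset with $G_\infty\le1$.*

*(b) Let $1<k\le\infty$. Every validation-only algorithm with budget $\rho$, and every $\rho$-zCDP algorithm, has $\mathbb E\operatorname{err}(\hat w)\ge r^{1-1/k}/12$ on some dataset with $G_k\le1$.*

Part (a) is the new bound. Part (b) uses the familiar heavy-tailed construction [3, 16] and is proved for completeness.

All our datasets have the form
$$f_i(w)=-c_i\langle\theta,w\rangle, \tag{2}$$
with fixed scalars $c_i$ of average $\bar c>0$ and a hidden unit vector $\theta$. Thus $\operatorname{err}(w)=\bar c\,(1-\langle\theta,w\rangle)$. Let
$$S=\sum_{i\in\mathcal B}c_i,\qquad m(q)=\mathbb E\operatorname{sgn}S.$$

Skewed scalars easily give $m(q)$ the wrong sign. That is not enough, because a reliably wrong test still reveals the line through $\theta$. We need $m(q)$ to be close to zero over a whole range of rates. We call $(c_i)$ **$A$-balanced**, for $A\ge1$, if $m(q)^2\le4Aq^2$ for all $q\in(0,1]$.

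### 3.2 A Balanced Dataset

Most of the scalars will be $\pm1$, so their batch sum is an integer. A single extra record of magnitude below $1$ affects the sign only by breaking a tie, and then its magnitude is irrelevant. We hide the mean in these magnitudes.

**Lemma 3.2.** *Let $1\le N\le n/8$ be an integer and $M=\lfloor n/2\rfloor-N$. Take $M$ copies each of $1$ and $-1$, $N$ copies each of $2/3$ and $-1/3$, and one zero if $n$ is odd. Then $\bar c=N/(3n)$ and*
$$m(q)^2\le12\pi N^3q^2/n\qquad(0<q\le1/2). \tag{3}$$
*In particular, the scalars are $\max\{1,10N^3/n\}$-balanced.*

*Proof.* Write $S=V+Z$, where $V$ comes from the records $\pm1$ and $Z$ from the fractional records. The variable $V$ is symmetric, integer-valued and independent of $Z$.

For $q\le1/2$ and $|t|\le\pi$, the characteristic function of $V$ satisfies
$$0\le\big(1-4q(1-q)\sin^2(t/2)\big)^M\le e^{-2Mqt^2/\pi^2}.$$
By Fourier inversion, every atom of $V$ has mass at most $p_*=\sqrt{\pi/(8Mq)}$.

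Let $H(z)=\mathbb E\operatorname{sgn}(V+z)$, so that $m(q)=\mathbb EH(Z)$. By symmetry, $H$ is odd and $H(z)=\Pr(-z\le V<z)$ for $z>0$. Let $I$ be the number of fractional records in the batch.

- If $I=0$, then $H(Z)=0$.
- If $I=1$, then $Z$ is equally likely to be $2/3$ or $-1/3$. The two values of $H$ are $\pm\Pr(V=0)$, and they cancel exactly.
- If $I\ge2$, then $|H(Z)|\le(4I/3+1)p_*\le2Ip_*$.

With $\nu=2Nq$, we have
$$\mathbb E[I\,\mathbf 1_{I\ge2}]\le\min\{\mathbb EI,\ \mathbb EI(I-1)\}\le\min\{\nu,\nu^2\}\le\nu^{3/2}.$$
Hence $m(q)^2\le4p_*^2\nu^3=4\pi N^3q^2/M$. Since $n\ge12$ gives $M\ge n/3$, this proves (3). For $q>1/2$, we use $m(q)^2\le1\le4q^2$. ∎

### 3.3 Information Revealed by the Tests

From now on $\theta$ is uniform on the unit sphere, and $P_\theta$ is the law of the output on dataset (2).

**Lemma 3.3.** *Suppose $(c_i)$ is $A$-balanced. For every validation-only algorithm with budget $\rho$, there is a law $Q$ with $\mathrm{KL}(P_\theta\|Q)\le A\rho$ for almost every $\theta$.*

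*Proof.* Consider one test. Let $\varphi_+,\varphi_0,\varphi_-$ be the normal densities with means $1,0,-1$ and variance $4\sigma^2$. Put $\pi_0=\Pr(S=0)$ and
$$\varphi=\pi_0\varphi_0+(1-\pi_0)\frac{\varphi_++\varphi_-}2 .$$
This density does not depend on $\theta$. If $\omega=\operatorname{sgn}\langle\theta,w-w'\rangle$ is nonzero, then $Y$ has density
$$p_\omega=\varphi+\omega\,\frac{m(q)}2(\varphi_+-\varphi_-). \tag{4}$$

Let $s=1/(4\sigma^2)$. Since $(\varphi_++\varphi_-)(y)/2=e^{-s/2}\cosh(sy)\varphi_0(y)$, we have $\varphi\ge e^{-s/2}\varphi_0$. Also $\int(\varphi_+-\varphi_-)^2/\varphi_0=4\sinh s$. Therefore
$$\chi^2(p_\omega\|\varphi)\le m(q)^2e^{s/2}\sinh s\le\frac{m(q)^2}4(e^{4s}-1)\le Aq^2(e^{1/\sigma^2}-1).$$
The middle step uses $e^{4s}-1=4e^{2s}\sinh s\cosh s$. Now $\mathrm{KL}\le\ln(1+\chi^2)$, and $1+Ax\le(1+x)^A$ for $x\ge0$. These give
$$\mathrm{KL}(p_\omega\|\varphi)\le A\,R(q,\sigma). \tag{5}$$

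Define a reference run by answering each test from its density $\varphi$, or from $\varphi_0$ when $w=w'$. Let $Q$ be its output law. Tests with $w=w'$ contribute no divergence.

The reference run is independent of $\theta$. By Fubini's theorem, for almost every $\theta$ it almost surely makes no test with $w\ne w'$ and $\omega=0$. The same is true of the real run, since all answer densities are positive. By (5) and the chain rule, the transcripts of the first $t$ tests, including the algorithm's coins, have divergence at most $A\rho$. Let $t\to\infty$ and apply data processing. ∎

**Lemma 3.4.** *If $\mathbb E_\theta\mathrm{KL}(P_\theta\|Q)\le d/8$ for some law $Q$ on $W$, then $\mathbb E\operatorname{err}(\hat w)\ge\bar c/2$, where the expectation includes $\theta$.*

*Proof.* The even moments of a coordinate of $\theta$ are at most those of $\mathcal N(0,1/d)$. So $\mathbb Ee^{t\langle\theta,w\rangle}\le e^{t^2/(2d)}$ for each fixed $w\in W$. The variational formula for KL divergence gives
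$$t\,\mathbb E\langle\theta,\hat w\rangle\le d/8+t^2/(2d).$$
Taking $t=d/2$ yields $\mathbb E\langle\theta,\hat w\rangle\le1/2$. ∎

*Proof of Theorem 3.1.* (a) Use Lemma 3.2 with
$$N=\Big\lfloor\min\big\{n/8,\ (nd/(80\rho))^{1/3}\big\}\Big\rfloor .$$
Our standing assumptions give $N\ge1$ and $A\rho\le d/8$. By Lemmas 3.3 and 3.4, some $\theta$ has expected error at least
$$\frac N{6n}\ge\frac1{12}\min\Big\{\frac18,\Big(\frac d{80n^2\rho}\Big)^{1/3}\Big\}\ge\frac{r^{2/3}}{96}.$$

(b) Let $N=\lfloor\min\{n,\sqrt{d/(8\rho)}\}\rfloor$, so that $N\ge1$ and $N/n\ge r/6$. Set $N$ scalars to $(n/N)^{1/k}$ and the rest to zero. Then $G_k=1$ and $\bar c=(N/n)^{1-1/k}$.

Since $0\le m(q)\le Nq$, these scalars are $N^2$-balanced. For a validation-only algorithm, Lemma 3.3 gives divergence at most $N^2\rho\le d/8$. For a zCDP algorithm, Lemma 2.1 gives the same bound, with $Q$ the output law on the all-zero dataset. Lemma 3.4 finishes both cases. ∎

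### 3.4 Consequences for Selective Update and Release

**Selective release.** DPSUR charges only for accepted tests. Whatever the history, a test accepts with probability at least
$$p=\Phi\big((\beta-1)/(2\sigma)\big).$$
If $\beta\ge-1$ and $\sigma\ge0.8$, as in the main experiments of [8], then $p>1/10$. The expected cost of all tests is then at most ten times the expected cost of the accepted ones. So with free rejections and charged budget $\rho\le d/80$, Theorem 3.1(a) holds with $10\rho$ in place of $\rho$. In this range, selective release affects only the constant.

**Selective update.** DPSUR also uses gradients, so it is not validation-only. The next theorem bounds what its tests add to those gradients.

**Theorem 3.5.** *Take dataset (2) with any unit $\theta$ and the scalars of Lemma 3.2, so that $\|\nabla F\|=\gamma=N/(3n)$. Run DPSUR [8, Algorithm 2] for $T$ accepted updates, using the test of Definition 2.2 with parameters $q\le1/2$, $\sigma$ and $\beta$. Let $\rho_v=T\,R(q,\sigma)$. Run DPSGD for $T$ steps with the same initialization and training parameters. The laws of the two trajectories are within total variation distance*
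$$\frac9{2p}\,\gamma^{3/2}\,n\sqrt{\rho_v}.$$

*Proof.* Fix the accepted history, with current model $w$, and let $\Pi$ be the law of the next DPSGD candidate $w'$. The Gaussian gradient noise ensures $\langle\theta,w-w'\rangle\ne0$ almost surely.

Let $a(w')\ge p$ be the acceptance probability. By (4), it differs from a constant by at most
$$\frac{|m(q)|}2\Big[\Phi\Big(\frac{\beta+1}{2\sigma}\Big)-\Phi\Big(\frac{\beta-1}{2\sigma}\Big)\Big]\le\frac{|m(q)|}{2\sigma\sqrt{2\pi}}.$$
Candidates are redrawn independently until one is accepted. The accepted candidate therefore has density $a/\mathbb E_\Pi a$ with respect to $\Pi$. Its KL divergence from $\Pi$ is at most its $\chi^2$ divergence, which is
$$\frac{\operatorname{Var}_\Pi a}{(\mathbb E_\Pi a)^2}\le\frac{m(q)^2}{8\pi\sigma^2p^2}\le\frac{81\gamma^3n^2}{2p^2}\,R(q,\sigma).$$
The last step uses (3), (1) and $N=3\gamma n$. Sum over the $T$ updates by the chain rule and apply Pinsker's inequality. ∎

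For example, fix $d$, $p$ and the budgets, and let $\gamma\asymp n^{-5/6}$. This gradient is far above the scale $1/n$ that a private gradient query can resolve. Yet the two trajectories are within distance $O(n^{-1/4})$, for every $T$ and every learning rate.

## 4 Optimization from Validation Tests: A Matching Algorithm

### 4.1 Overview

**Theorem 4.1.** *There is a validation-only algorithm, depending only on $n,d,\rho$, whose total cost never exceeds $\rho$ and which has the following guarantee. For all convex losses as in Section 2.1 and all $1<k\le3$,*
$$\mathbb E\operatorname{err}(\hat w)\le C\ln^6(nd)\,G_k\,r^{1-1/k}.$$

Since $G_3\le G_k$ for $k>3$, Theorems 3.1 and 4.1 imply Theorem 1.1. The algorithm has three layers.

- **Step 1.** Tests at many batch sizes are combined into a reliable comparison of two models.
- **Step 2.** Many coarse comparisons and a few fine ones are combined into a cutting plane. Up to logarithms, this costs as much as one fine comparison.
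- **Step 3.** The center-of-gravity method uses $\widetilde O(d)$ such planes.

Let $\ell=\lceil C_0\ln(nd)\rceil\ge32$. Call a probability *negligible* if it is at most $(nd\ell)^{O(1)}e^{-\ell}$, with an absolute exponent. We choose the absolute constant $C_0$ last. It makes each negligible probability below smaller than the fixed inverse power of $nd\ell$ that the argument needs.

Let $J$ be the largest integer with $2^J\le c_0/(r\ell^3)$, where $c_0<1$ is a small absolute constant. If $J<0$, output $0$. Its error is at most $G_k=O(\ell^2G_kr^{1-1/k})$, as required. So assume $J\ge0$. Then $r=\sqrt d/(n\sqrt\rho)$, $2^J\le n/2$ and $J+1\le\ell$.

For the analysis only, fix $k\in(1,3]$ and assume $G_k>0$, since otherwise the error is zero. Put
$$\delta_j=G_k2^{-j(1-1/k)},\qquad\delta=\delta_J=O(\ell^2G_kr^{1-1/k}).$$
For $j\le J$ we have
$$G_k/n\le\delta\le\delta_j\le2^{J-j}\delta,\qquad\delta_{j-1}\le2\delta_j. \tag{6}$$

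### 4.2 Comparison across Batch Sizes

Small batches give many cheap votes, but those votes may be biased. The size at which the bias becomes harmless depends on the data. In the spirit of Lepski's method [14], we spend about equally on all sizes and follow the largest size that gives a significant answer.

Let $\kappa=2\Phi(1/2)-1>0.38$.

> **Algorithm 1: $\mathrm{Compare}_j(w,w')$, for $0\le j\le J$.**
> 1. For each $\lambda\in\{1,2,4,\dots,2^j\}$, put $t_\lambda=\lambda/2^j$. Run $1400\ell/t_\lambda^2$ tests on $(w,w')$ with $q=\lambda/n$ and $\sigma=1$. Let $\hat m_\lambda$ be the average of $\operatorname{sgn}(Y)/\kappa$.
> 2. Find the largest $\lambda$ with $|\hat m_\lambda|\ge t_\lambda/4$ and return $\operatorname{sgn}\hat m_\lambda$. If there is none, return $+1$.

Since $R(q,1)\le2q^2$, a call costs $O(\ell^24^j/n^2)$.

**Lemma 4.2.** *Let $y_i=f_i(w')-f_i(w)$. If $|\bar y|>120\,|y|_k\,2^{-j(1-1/k)}$, then $\mathrm{Compare}_j$ returns $\operatorname{sgn}\bar y$ except with negligible probability.*

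*Proof.* Let $m_\lambda=\mathbb E\operatorname{sgn}\sum_{i\in\mathcal B}y_i$ at rate $\lambda/n$. Then $\mathbb E\operatorname{sgn}Y=\kappa m_\lambda$. By Hoeffding's inequality, except with probability $2\ell e^{-\ell}$,
$$|\hat m_\lambda-m_\lambda|\le t_\lambda/10\quad\text{for all }\lambda. \tag{7}$$

Assume $\bar y>0$, as the other case is symmetric. We will find a size $\lambda_*$ with
$$m_{\lambda_*}\ge0.4\,t_{\lambda_*},\qquad m_\lambda\ge-t_\lambda/10\quad\text{for all }\lambda\ge\lambda_*. \tag{8}$$
Given (7) and (8), the size $\lambda_*$ passes the threshold in line 2, and no size $\lambda\ge\lambda_*$ passes with a negative sign. The lemma follows.

*Truncation.* Put $\Lambda=2^j$, $\tau=40|y|_k\Lambda^{1/k}$ and $z_i=y_i\mathbf 1\{|y_i|\le\tau\}$. The average of $(|y_i|/\tau)^k$ is at most $1/(40\Lambda)$. Since $1<k\le3$, each of
$$\frac1n\#\{i:|y_i|>\tau\},\qquad\frac{|y-z|_1}\tau,\qquad\frac{|z|_3^3}{\tau^3} \tag{9}$$
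is at most $1/(40\Lambda)$. The hypothesis says $\bar y>3\tau/\Lambda$, so $\bar z\ge2\tau/\Lambda$.

The sum $S_\lambda=\sum_{i\in\mathcal B}z_i$ has mean at least $2\tau t_\lambda$ and variance $v_\lambda^2=\lambda(1-\lambda/n)|z|_2^2$. By (9), it differs from the untruncated sum with probability at most $t_\lambda/40$. Hence
$$m_\lambda\ge2\Pr(S_\lambda>0)-1-t_\lambda/20. \tag{10}$$

*Case 1: $v_\Lambda<\tau$.* Chebyshev's inequality gives $\Pr(S_\Lambda\le0)\le1/4$. By (10), $m_\Lambda\ge0.45$. Take $\lambda_*=\Lambda$.

*Case 2: $v_\Lambda\ge\tau$.* Let $\lambda_*$ be the smallest size with $v_{\lambda_*}\ge\tau$. Since $\Lambda\le n/2$, the variances increase with $\lambda$. Since $v_1\le\tau$ and $v_{2\lambda}^2\le2v_\lambda^2$, we have $v_{\lambda_*}\le\sqrt2\,\tau$.

By (9), the third absolute central moments of the terms of $S_\lambda$ add up to at most $\lambda|z|_3^3\le\tau^3t_\lambda/40$. For $\lambda\ge\lambda_*$, Lemma 2.4 and (10) therefore give
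$$m_\lambda\ge2\Phi(2\tau t_\lambda/v_\lambda)-1-t_\lambda/10.$$
This is always at least $-t_\lambda/10$. At $\lambda_*$ it is at least $0.58\,t_{\lambda_*}$, because $2\Phi(t)-1\ge0.68\,t$ on $[0,1]$. So (8) holds. ∎

### 4.3 Cutting Planes from Comparisons

Comparing nearby models approximates a directional derivative. For nonsmooth losses, we first perturb the point at random, as Lee, Sidford and Vempala do [13]. Let $h=e^{-\ell}/(2\ell d)$.

**Lemma 4.3.** *Let $c\in W$, and let $w$ be uniform in the axis-parallel cube of side $1/(n\sqrt d)$ centered at $c$. Choose $g_i\in\partial f_i(w)$. Except with negligible probability,*
$$\Big|\frac{f_i(w+hv)-f_i(w)}h-\langle g_i,v\rangle\Big|\le\frac{L_i}n\quad\text{for all }i\text{ and all }\|v\|_\infty\le2\ell. \tag{11}$$

The proof is in Appendix A. Fix a point $w$ satisfying (11), and let $\mu=\frac1n\sum_ig_i\in\partial F(w)$. Write
$$\mathrm{Sign}_j(v)=\mathrm{Compare}_j(w,w+hv),\qquad K=200\ell^2.$$
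Suppose $\|v\|_\infty\le2\ell$ and $|\langle g_i,v\rangle|\le\ell^2L_i$ for all $i$. The difference quotients in (11) then have $k$-th power mean at most $(\ell^2+1)G_k$, and their average is within $\delta_j$ of $\langle\mu,v\rangle$. By Lemma 4.2, except with negligible probability,
$$|\langle\mu,v\rangle|>K\delta_j\quad\Longrightarrow\quad\mathrm{Sign}_j(v)=\operatorname{sgn}\langle\mu,v\rangle. \tag{12}$$

Signs cannot reveal the size of a derivative, but bisection recovers the ratio of two derivatives, as in [21]. We estimate such ratios at all levels of precision and combine them by multilevel Monte Carlo [9].

We also use *knockout tournaments*, which pair the entrants in each round and keep the winners, with a bye if needed. Suppose every match with a gap above $b$ is decided correctly. Then the best surviving value worsens by at most $b$ per round.

> **Algorithm 2: $\mathrm{Cut}(w)$.**
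> 1. Draw $12\ell$ uniform vectors from $\{\pm1\}^d$. Run a knockout tournament in which $u$ beats $u'$ if $\mathrm{Sign}_J(u-u')=+1$. Call the winner $u_0$.
> 2. Define a subroutine $\hat\psi_j(u)$. Start from $[-\ell,\ell]$ and bisect $\ell$ times. At midpoint $t$, keep the upper half if $\mathrm{Sign}_j(u-tu_0)=+1$, and the lower half otherwise. Return the final midpoint. Set $\hat\psi_{-1}=0$.
> 3. Using independent uniform $u_{js}\in\{\pm1\}^d$ and fresh tests in every call, return
> $$\hat g=\sum_{j=0}^J4^{j-J}\sum_{s=1}^{4^{J-j}}\big(\hat\psi_j(u_{js})-\hat\psi_{j-1}(u_{js})\big)u_{js}.$$

Level $j$ makes at most $2\ell\,4^{J-j}$ comparisons, each of cost $O(\ell^24^j/n^2)$. Including line 1, a call costs $O(\ell^44^J/n^2)$.

The vector $\hat g$ need not be close to $\mu$ in angle. As Marsden et al. [17] observed, a cutting plane only has to be accurate in the direction of the optimum. The next lemma gives accuracy in any one fixed direction.

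**Lemma 4.4.** *Assume (11). For each fixed $z$ with $\|z\|\le2$ and $\langle\mu,z\rangle>6K\ell^2\delta$, we have $\langle\hat g,z\rangle>0$ except with negligible probability.*

*Proof.* Call $u\in\{\pm1\}^d$ *typical* if $|\langle g,u\rangle|\le\ell\|g\|/4$ for every $g\in\{g_1,\dots,g_n,\mu,z\}$. By Hoeffding's inequality, a uniform $u$ is atypical with probability at most $2(n+2)e^{-\ell^2/32}$, which is negligible. When its constituent vectors are typical, each direction queried by Algorithm 2 meets the conditions for (12).

*The reference direction.* We have $\mathbb E\langle\mu,u\rangle^2=\|\mu\|^2$ and $\mathbb E\langle\mu,u\rangle^4\le3\|\mu\|^4$. The Paley–Zygmund inequality and symmetry give
$$\Pr(\langle\mu,u\rangle\ge\|\mu\|/2)\ge3/32.$$
So some entrant in line 1 has this property, except with probability $e^{-\ell}$. The tournament has at most $\ell$ rounds, and the hypothesis gives $\|\mu\|>3K\ell^2\delta$. Except with negligible probability, therefore, $u_0$ is typical and
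$$a:=\langle\mu,u_0\rangle\ge\|\mu\|/2-\ell K\delta\ge\|\mu\|/4.$$
Condition on such a $u_0$. Note that $0<a\le\ell G_k$.

*The ratios.* Put $\psi(u)=\langle\mu,u\rangle/a$. For typical $u$, it lies in $[-\ell,\ell]$. By (12), a bisection step is correct whenever $|\psi(u)-t|>K\delta_j/a$. Thus $\psi(u)$ stays within $K\delta_j/a$ of the current interval. The final interval has length $2\ell2^{-\ell}\le K\delta_j/a$, by (6) and $2^\ell\ge n$. Except with negligible probability over $u$ and the tests,
$$a\,|\hat\psi_j(u)-\psi(u)|\le2K\delta_j. \tag{13}$$
This also holds for $j=-1$, since $|\langle\mu,u\rangle|\le\ell G_k/4$ for typical $u$ and $\delta_{-1}\ge G_k$.

*The mean.* Define
$$X_{js}=a\big(\hat\psi_j(u_{js})-\hat\psi_{j-1}(u_{js})\big)\langle u_{js},z\rangle,\qquad\text{so that}\qquad a\langle\hat g,z\rangle=\sum_{j,s}4^{j-J}X_{js}.$$
The expectation of this sum telescopes to $\mathbb E[a\hat\psi_J(u)\langle u,z\rangle]$. Since $\mathbb Euu^\top$ is the identity, $\mathbb E[a\psi(u)\langle u,z\rangle]=\langle\mu,z\rangle$.

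All these variables are always bounded by $G_k(d\ell)^{O(1)}$. Negligible events therefore contribute at most $G_k/n\le\delta$ to the expectations. For typical $u$ we have $|\langle u,z\rangle|\le\ell/2$, so (13) gives
$$\big|\mathbb E\,a\langle\hat g,z\rangle-\langle\mu,z\rangle\big|\le K\ell\delta+\delta.$$

*Concentration.* By (13) and (6), $|X_{js}|\le3K\ell\delta_j$ except with negligible probability. Replace $X_{js}$ by zero whenever it violates this bound. There are at most $n^2$ terms. So the replacement changes the sum with negligible probability, and changes its mean by at most $\delta$.

The new terms are independent, and by (6) their squared bounds add up to
$$\sum_{j=0}^J4^{j-J}(3K\ell\delta_j)^2\le9K^2\ell^3\delta^2.$$
By Hoeffding's inequality, the new sum falls more than $5K\ell^2\delta$ below its mean with probability at most $e^{-\ell}$. Outside all the exceptional events,
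$$a\langle\hat g,z\rangle\ge\langle\mu,z\rangle-(5K\ell^2+K\ell+2)\delta>0.\qquad∎$$

### 4.4 The Complete Algorithm

> **Algorithm 3.** Let $W_1=W$ and $T=\ell d$.
> 1. For $t=1,\dots,T$, let $c_t$ be the centroid of $W_t$. Draw $w_t$ around $c_t$ as in Lemma 4.3 and compute $\hat g_t=\mathrm{Cut}(w_t)$. Set
> $$W_{t+1}=\{x\in W_t:\langle\hat g_t,c_t-x\rangle>0\}.$$
> Leave the loop if this set is empty.
> 2. Run a knockout tournament on the centroids. In each match, keep the one to which $\mathrm{Compare}_J$ assigns the smaller loss. Output the winner.

*Proof of Theorem 4.1.* The total cost is $O(d\ell^54^J/n^2)=O(c_0^2\rho)$. This is at most $\rho$ when $c_0$ is small enough.

Let $w^*$ minimize $F$ on $W$, and let $U=(1-1/n)w^*+W/n\subseteq W$. Every $x\in U$ has $\operatorname{err}(x)\le2G_1/n\le2\delta$. Call $c_t$ *bad* if $\operatorname{err}(c_t)>(6K\ell^2+3)\delta$.

Suppose $c_t$ is bad and $x\in U$. We have $\|w_t-c_t\|\le1/(2n)$, so every $\mu\in\partial F(w_t)$ satisfies
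$$\langle\mu,c_t-x\rangle\ge F(c_t)-F(x)-2G_1\|w_t-c_t\|>6K\ell^2\delta.$$
Apply Lemmas 4.3 and 4.4 conditionally on the past, with $z=c_t-x$. Each fixed $x\in U$ is removed at a bad centroid with negligible probability. Integrating over $x$, the expected fraction of $U$ removed at bad centroids is negligible.

By Lemma 2.5, the last set has volume at most
$$(1-1/e)^{\ell d}\operatorname{vol}W\le\tfrac12n^{-d}\operatorname{vol}W=\tfrac12\operatorname{vol}U.$$
So at least half of $U$ is always removed. By Markov's inequality, the probability that all centroids are bad is negligible.

In each match of the final tournament, $|y|_k\le2G_k$. By Lemma 4.2, except with negligible probability, all gaps above $240\delta$ are decided correctly. There are at most $\ell$ rounds. Hence, with probability at least $1-1/n$,
$$\operatorname{err}(\hat w)\le(6K\ell^2+3+240\ell)\delta=O(\ell^4\delta).$$
The error never exceeds $2G_1$, so the remaining event adds at most $2\delta$ to its expectation. Substituting $\delta=O(\ell^2G_kr^{1-1/k})$ completes the proof. ∎

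## 5 Privacy Analysis

### 5.1 Privacy of the Algorithm

Huang and Xie [11] point out that DPSUR's accounting overlooks the effect of acceptance on the sampling probability. Algorithm 3 pays for every test, and its guarantee does not depend on that accounting.

**Theorem 5.1.** *Algorithm 3 is $\rho$-zCDP for arbitrary real-valued losses, even if all the bits $\operatorname{sgn}Y$ are published.*

*Proof.* The algorithm uses the data only through these bits. Given the batch, each value of a bit has probability between $p_0$ and $1-p_0$, where $p_0=\Phi(-1/2)>0.308$.

Changing a record matters only when it is sampled. So the probabilities on neighboring datasets have ratio at most
$$1+q(1-2p_0)/p_0\le e^{1.25q}.$$
By Lemma 2.1, the bit is $q^2$-zCDP, and $q^2\le R(q,1)$ by (1). Pad an early exit with dummy tests. The sequence of sampling rates is then fixed in advance and has total cost at most $\rho$. Composition finishes the proof. ∎

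### 5.2 Discussion of Scope

**The barrier comes from the clipping rule.** Suppose $k$ and a bound $\Gamma\ge|y|_k$ are known. Clip each difference $y_i$ at $\tau=\Gamma2^{j/k}$, average over all records, and add Gaussian noise of standard deviation $\tau2^{-j}/\sqrt\ell$. The bias is at most $\tau2^{-j}$ and the zCDP cost is $2\ell4^j/n^2$. The sign of the result satisfies Lemma 4.2 with $\Gamma$ in place of $|y|_k$, for every $1<k\le\infty$.

A known bound on $G_k$ supplies $\Gamma$ for each comparison in Section 4. Apart from the power of the logarithm, that section uses $k\le3$ only in (9). Comparisons with per-record clipping therefore attain $\widetilde O(r^{1-1/k})$ for all $k$ when $G_k\le1$.

**What the lower bound assumes.** Theorem 3.1(a) concerns the sign rule, which is the limit $C_v\to0$ analyzed in [8]. It assumes one comparison per fresh batch and a budget that adds up the costs of the tests. It does not cover a clipping bound tuned to the size of the loss differences.

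**What the upper bound provides.** Theorem 4.1 bounds empirical risk. The algorithm makes polynomially many tests, but it uses exact centroids and large constants. We make no claim about its practical speed.

## 6 Related Work

**Selective update.** The test and its cost are due to Fu et al. [8]. Huang and Xie [11] revise the accounting of selective release. They also argue that tightly clipping the aggregated difference rejects useful updates, and they add per-sample clipping. We know of no earlier minimax analysis of the test.

**Private convex optimization.** Bassily, Smith and Thakurta [4] settled the empirical rate for Lipschitz losses. For heavy tails, Asi, Liu and Tian [2] attain the privacy term $G_kr^{1-1/k}$, matching a lower bound of Lowy and Razaviyayn [16]. Lowy [15] treats pure DP. The algorithm of [2] bounds population risk, and it uses gradients and a clipping threshold chosen from the moment assumption. For empirical risk and $k\le3$, Theorem 4.1 needs neither. Menart and Nikolov [18] prove lower bounds for optimization with private oracles. Their bounds concern the number of gradient evaluations, while ours limits accuracy for any number of tests.

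**Comparison oracles.** Jamieson, Nowak and Recht [12] study noisy comparisons that favor the better point. Minibatch signs need not have this property. Chen, Scheinberg and Xiong [7] use noisy comparisons to reach a notion of stationarity defined through the comparisons themselves. Zhang and Li [21] recover gradient directions of smooth functions by bisection with exact comparisons. Section 4.3 combines that idea with multilevel Monte Carlo [9] and the one-direction criterion of [17], at an unknown scale.

**Median of means.** Minsker [19] controls the bias of median-of-means estimators through Berry–Esseen bounds. Brunel and Avella-Medina [5] use this approach for private mean estimation under three moments. Lemma 4.2 builds on the same idea. Lemma 3.2 shows that, for validation tests, the resulting limit of three moments cannot be passed by combining batch sizes.

## 7 Conclusion

We determined the minimax rate of convex empirical risk minimization from DPSUR's validation tests, up to logarithmic factors and for budgets $\rho\le d/8$. With at most three moments, the tests are as accurate as any zCDP method and need no knowledge of the scale. With more moments, the error exponent stays at $2/3$. On the datasets that force this exponent, selective update also leaves the DPSGD trajectory almost unchanged once the gradient is small. Three questions remain open: removing the logarithms, bounding population risk, and finding the optimal rate when gradients and tests have separate budgets.

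## Appendix A: Proof of Lemma 4.3

Put $\eta=e^{-\ell}$ and $s=1/(n\sqrt d)$. All points used below lie in the interior of $2W$. Fix $i$, and for each coordinate $j$ define
$$A_j=f_i(w+\eta e_j)+f_i(w-\eta e_j)-2f_i(w)\ge0.$$

Fix the other coordinates of $w$, and view $f_i$ as a function $f$ of the $j$-th coordinate $t$, which is uniform on an interval $[b,b+s]$. Let $D(t)=f(t+\eta)-f(t)$, so that $|D|\le L_i\eta$ and $A_j=D(t)-D(t-\eta)$. Then
$$\int_b^{b+s}A_j\,dt=\int_{b+s-\eta}^{b+s}D(t)\,dt-\int_{b-\eta}^bD(t)\,dt\le2L_i\eta^2.$$
Hence $\mathbb EA_j\le2L_i\eta^2/s$.

The remainder $E(v)=f_i(w+v)-f_i(w)-\langle g_i,v\rangle$ is convex and nonnegative, and $E(\eta e_j)+E(-\eta e_j)=A_j$. By convexity, $E(v)\le\sum_jA_j$ whenever $\|v\|_1\le\eta$.

If $\|v\|_\infty\le2\ell$, then $\|hv\|_1\le\eta$. So for all such $v$, the left side of (11) is at most $\sum_jA_j/h$. This bound has expectation at most $4\ell d^2L_i\eta/s$, and it vanishes if $L_i=0$. By Markov's inequality and a union bound over $i$, (11) fails with probability at most $4\ell d^{5/2}n^3e^{-\ell}$, which is negligible. ∎
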